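# Threshold Offloading in Wireless Powered Cooperative Edge Computing: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the two-user wireless powered mobile edge computing (MEC) system of Hu, Wong and Yang, in which the far user's channel to the relaying user is stronger than its channel to the access point (AP). Their main theorem says that the sum of the energy savings is maximized by a threshold rule, with one common signal-to-noise ratio (SNR) in all offloading slots. As printed, the theorem is false, and we give explicit counterexamples. A few lines based on $\ln v\le v-1$ show that the rule instead maximizes a channel-weighted sum of the savings. It solves the original problem if it has a feasible implementation in which the user with the stronger uplink saves nothing. This condition is also necessary when the uplinks differ and some data is offloaded. The same inequality gives a corrected threshold theorem for every feasible instance. Finally, the claimed equivalence between minimizing the AP's energy and minimizing its power fails whenever both users must offload.

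**Index Terms**—Mobile edge computing, wireless power transfer, user cooperation, threshold policy, tangent-line inequality.

## I. INTRODUCTION

A device that runs on harvested radio energy must divide a short time block between charging and offloading its computation. A device far from the AP is at a disadvantage in both activities, so it may ask a nearer device to relay its data. Explicit allocation rules are useful in this setting because the allocation changes with every channel realization.

### A. Prior Works

For throughput maximization without relaying, Ju and Zhang [2] obtained a common uplink SNR from the equation $x\ln x-x+1=a$. Sun *et al.* [3] rederived the equality of the SNRs from Jensen's inequality. Relaying was added in [4]. In MEC, threshold rules based on offloading priorities appear in [5], and rates that depend on the users' energy multipliers appear in [6].

Hu, Wong and Yang [1] combined these ingredients. Their main result, [1, Thm. 1], gives the offloaded sizes and powers that maximize the sum of the energy savings. The durations follow in [1, Thm. 2], and [1, Thm. 3] links the solution to the minimization of the AP's energy. The derivation uses a convex reformulation, a Karush–Kuhn–Tucker (KKT) system with five multipliers, the Lambert function and several auxiliary lemmas. We know of no other proof and of no earlier correction.

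### B. Our Contributions

The main theorem of [1] cannot be proved at its printed strength, because it is false. Under the model assumptions of [1], we prove the following.

- One chain of three inequalities yields the thresholds and powers of [1], together with the charging time and each user's total offloading time. A fourth inequality gives a condition under which they are optimal. The condition is necessary whenever data is offloaded (Theorem 1).
- For every feasible instance, each optimal allocation follows a threshold rule described by one scalar weight. The rule of [1] is the case of weight one (Theorem 2).
- The min–max problem of [1] finds the least feasible AP power. If both users must offload, it does not minimize the AP's energy (Theorem 3).

The tangent-line inequality we use is classical. It expresses the minimum of a cost-to-rate ratio in the parametric form of Dinkelbach [7]. Removing the KKT system by concavity follows the spirit of [3], and weighting the users is standard [4], [6]. No result of [1] is used in our proofs.

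Section II states the model and the claim of [1]. Section III contains the results, Section IV the examples and Section V two extensions. Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Offloading and Energy Model

In a block of length $T$, the AP radiates power $P_0$ for a time $t_0$. Three offloading slots $k\in\{1,21,22\}$ follow, with durations $t_k$ and powers $p_k$. In these slots the far user $D_1$ transmits, the near user $D_2$ relays, and $D_2$ sends its own data, respectively.

User $D_i$ has downlink gain $g_i$, uplink gain $h_i$ and harvesting efficiency $\nu_i$. It holds $I_i$ bits and offloads $L_i$ of them. Its deadline requires $L_i\ge M_i^+=\max\{M_i,0\}$, where $M_i=I_i-f_iT/C_i$, with CPU frequency $f_i$ and $C_i$ cycles per bit. Each local cycle costs energy $Q_i$. The bandwidth is $B$, the noise power is $N_0$, and the inter-user gain is $h_{12}$. These physical constants are positive, and we assume $h_{12}>h_1$ as in [1].

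We normalize by setting

$$
a_i=\frac{\nu_i g_ih_iP_0}{N_0},\qquad a=a_1+a_2,\qquad
\mu_i=\frac{Bh_iC_iQ_i}{N_0\ln2},\qquad \gamma=\frac{h_{12}}{h_1}>1,
$$

$$
(\ell_i,m_i,J_i)=\frac{\ln2}{B}(L_i,M_i^+,I_i),\qquad
(s_1,s_{21},s_{22})=\frac{(h_1p_1,\,h_2p_{21},\,h_2p_{22})}{N_0}.
$$

The offloaded sizes are

$$
\begin{aligned}
\ell_1&=\min\{t_1\ln(1+s_1)+t_{21}\ln(1+s_{21}),\ t_1\ln(1+\gamma s_1)\},\\
\ell_2&=t_{22}\ln(1+s_{22}).
\end{aligned}\tag{1}
$$

Let $E_{s,i}$ be the energy that $D_i$ harvests minus the energy it spends. The normalized savings $S_i=h_iE_{s,i}/N_0$ are

$$
\begin{aligned}
S_1&=a_1t_0-t_1s_1-\mu_1(J_1-\ell_1),\\
S_2&=a_2t_0-t_{21}s_{21}-t_{22}s_{22}-\mu_2(J_2-\ell_2).
\end{aligned}\tag{2}
$$

A *schedule* is a choice of $t_0\in\mathbb R$ and $t_k,s_k\ge0$ with $t_0+\sum_kt_k\le T$ and $m_i\le\ell_i\le J_i$. Slot $k$ is *used* if $t_k>0$. The SNR of an unused slot is ignored.

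A schedule is *feasible* if $S_1,S_2\ge0$. Each user spends positive energy, locally or by transmitting, so feasibility forces $t_0>0$. The feasible schedules are therefore exactly the feasible points in [1].

### B. Problem Formulation

The three problems of [1], each over feasible schedules, are

$$
\begin{aligned}
&\text{(P1)}:\quad \text{minimize } P_0t_0 \text{ over } P_0>0 \text{ and the schedule};\\
&\text{(P2)}:\quad \min_{P_0>0}\ \max\ (E_{s,1}+E_{s,2});\\
&\text{(P3)}:\quad \text{maximize } E_{s,1}+E_{s,2}\text{ for a given }P_0 .
\end{aligned}
$$

In (P2), $P_0$ ranges over the powers for which (P3) is feasible. With $\theta_0=h_2/h_1$, problem (P3) maximizes $\theta_0S_1+S_2$.

### C. The Claimed Solution

The function $\rho(y)=y\ln y-y+1$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. Let $X$ be its inverse, and put $x=X(a)>1$. Theorem 1 of [1] asserts that the optimum of (P3) obeys two rules.

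- **(R1)** $\ell_i=m_i$ if $\mu_i<x$, and $\ell_i=J_i$ if $\mu_i>x$. Intermediate values can occur only if $\mu_i=x$.
- **(R2)** $s_k=x-1$ in every used slot.

To match the notation, note that [1] writes the threshold and the value of $1+s_k$ for $D_1$'s data as $a/z^*$. Here $z^*\in(0,a)$ solves $e^{(1/a-1)z}=ez/a$. Taking logarithms gives $\rho(a/z^*)=a$, so $a/z^*=x$.

For $D_2$, [1] compares $\rho(\mu_2)$ with $a$, and prescribes the minimum size when $\mu_2\le1$. This is again (R1). Its rate for $D_2$ is $1+W_0((a-1)/e)=\ln x$ in our units, where $W_0$ is the principal Lambert function.

## III. THE TANGENT-LINE METHOD FOR COOPERATIVE MEC

### A. The Common-SNR Rule and Its Range of Validity

**Lemma 1 (Tangent Line):** *For $b>0$ and $s\ge0$,*

$$
s+b\ \ge\ X(b)\ln(1+s),
$$

*with equality if and only if $s=X(b)-1$.*

*Proof:* Put $y=X(b)$. Apply $\ln v\le v-1$ to $v=(1+s)/y$ and multiply by $y$. This gives $y\ln(1+s)\le s+\rho(y)=s+b$, with equality only at $v=1$. ∎

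Call a schedule *balanced* if it obeys (R1), (R2) and

- **(R3)** $t_0+\sum_kt_k=T$, and the first entry of the minimum in (1) equals $\ell_1$.

We also need the following condition.

- **(Z)** If $h_1\ne h_2$, the user with the larger uplink gain has $S_i=0$.

**Theorem 1 (Optimality of the Common-SNR Rule):**

1. *Balanced schedules exist. They are exactly the maximizers, over all schedules, of $S_1+S_2=(h_1E_{s,1}+h_2E_{s,2})/N_0$.*
2. *If some feasible balanced schedule satisfies (Z), then the solutions of (P3) are exactly the feasible balanced schedules that satisfy (Z).*
3. *Conversely, a solution of (P3) that offloads some data and obeys (R2) is balanced and satisfies (Z).*

*Proof:* 1) Write $\Lambda=\sum_i\mu_i(J_i-\ell_i)$. The time budget, Lemma 1 and (1) give, in this order,

$$
\begin{aligned}
S_1+S_2&\le aT-\sum_kt_k(s_k+a)-\Lambda\\
&\le aT-x\sum_kt_k\ln(1+s_k)-\Lambda\\
&\le aT-\sum_i\mu_iJ_i+\sum_i(\mu_i-x)\ell_i .
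\end{aligned}\tag{3}
$$

The first and third inequalities are both tight exactly under (R3), and the second exactly under (R2). The last line is largest exactly under (R1). All three rules hold if we choose $\ell_i$ by (R1) and set $s_k=x-1$, $t_1=\ell_1/\ln x$, $t_{21}=0$, $t_{22}=\ell_2/\ln x$ and $t_0=T-t_1-t_{22}$.

2) Every feasible schedule satisfies

$$
\frac{E_{s,1}+E_{s,2}}{N_0}=\frac{S_1}{h_1}+\frac{S_2}{h_2}\le\frac{S_1+S_2}{\min\{h_1,h_2\}},
$$

with equality exactly under (Z). Now apply part 1.

3) See Appendix C. ∎

**Remark 1 (Time Allocation):** By (1), (R2) and (R3), the durations of a balanced schedule are

$$
t_{22}=\frac{\ell_2}{\ln x},\qquad t_1+t_{21}=\frac{\ell_1}{\ln x},\qquad t_0=T-\frac{\ell_1+\ell_2}{\ln x}.
$$

These are the expressions in [1, Thm. 2]. The relay time can be any number satisfying

$$
0\le t_{21}\le\bar t_{21}:=\frac{\ell_1}{\ln x}-\frac{\ell_1}{\ln(1+\gamma(x-1))}.
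$$

**Remark 2 (An Explicit Test):** Let $h_1<h_2$, and fix sizes obeying (R1). Let $V$ be the last line of (3), and let

$$
U=a_2t_0-(x-1)t_{22}-\mu_2(J_2-\ell_2).
$$

Then $S_1+S_2=V$ and $S_2=U-(x-1)t_{21}$. A feasible balanced schedule with these sizes and with (Z) therefore exists if and only if

$$
V\ge0\quad\text{and}\quad 0\le \frac{U}{x-1}\le\bar t_{21}. \tag{4}
$$

In that case the optimal relay time is $U/(x-1)$, so relaying uses up exactly the near user's surplus. The choice in [1, Thm. 2] is $\bar t_{21}$, which is correct only at the upper end of (4).

### B. Optimal Offloading Decisions for Every Feasible Instance

We now give $D_1$ a weight $\theta\in(0,\infty)$ and put

$$
\eta=\theta a_1+a_2,\qquad x_2=X(\eta).
$$

A *$\theta$-policy* is a schedule with no idle time that obeys (R1) with a threshold $x_i$ in place of $x$ for user $D_i$. Its used slots have $s_1=\sigma$ and $s_{21}=s_{22}=x_2-1$, and $t_{22}=\ell_2/\ln x_2$. The remaining quantities are as follows.

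- For $\theta<1$, there is no relaying:
$$x_1=X(\eta/\theta),\qquad \sigma=x_1-1,\qquad t_1=\ell_1/\ln x_1,\qquad t_{21}=0.$$
- For $\theta=1$, we have $x_1=x_2=x$ and the schedule is balanced.
- For $\theta>1$, let $c$ be the minimum and $\sigma$ the minimizer over $s>0$ of
$$\varphi(s)=\frac{\theta s+\eta-x_2\ln(1+s)}{\ln(1+\gamma s)}.$$
Appendix A shows that $\sigma$ exists and is unique. Then
$$x_1=\frac{x_2+c}{\theta},\qquad t_1=\frac{\ell_1}{\ln(1+\gamma\sigma)},\qquad t_{21}=\frac{\ell_1-t_1\ln(1+\sigma)}{\ln x_2}.$$

There are also two extreme policies. In a *$0$-policy*, $t_1=t_{21}=0$ and $D_2$ follows the rules above with $\eta=a_2$. In the *$\infty$-policy*, nothing is transmitted and $t_0=T$.

**Lemma 2 (Weighted Savings):** *For $0<\theta<\infty$, $\theta$-policies exist, and they are exactly the maximizers of $\theta S_1+S_2$ over all schedules.*

*Proof:* See Appendix A. ∎

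**Theorem 2 (Corrected Offloading Decisions With Power and Time Allocation):** *Suppose that (P3) is feasible.*

1. *It has a solution. Every solution is a $\theta$-policy for some $\theta\in[0,\infty]$ such that*
$$
S_1=0\ \text{ if }\theta>\theta_0,\qquad S_2=0\ \text{ if }\theta<\theta_0. \tag{5}
$$
*One can take $0<\theta<\infty$ unless $P_0$ is the least feasible power.*
2. *Every feasible $\theta$-policy with $0<\theta<\infty$ that satisfies (5) is a solution.*

*Proof:* See Appendix B. ∎

**Remark 3 (The Missing Condition):** In terms of the multipliers $\lambda_1,\lambda_2$ of the energy constraints in [1], the weight is $\theta=\theta_0(1+\lambda_1)/(1+\lambda_2)$. The formulas of [1] correspond to $\theta=1$. For $h_1<h_2$ this requires $\lambda_2>0$ and hence $S_2=0$, which those formulas do not enforce.

### C. The Relation Between Problems (P1) and (P2)

Theorem 3 of [1] asserts that (P1) and (P2) are equivalent. This also needs correction.

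**Theorem 3 (Least Power Versus Least Energy):**

1. *The powers for which (P3) is feasible form an interval $[P^\star,\infty)$ with $P^\star>0$. The minimum in (P2) is attained only at $P^\star$.*
2. *If $M_1>0$ and $M_2>0$, then (P1) has no minimizer. In particular, no solution of (P2) solves (P1).*

*Proof:* 1) Schedules with $t_0>0$ exist, and each is feasible for large $P_0$. No schedule is feasible at $P_0=0$. Thus a least feasible power $P^\star>0$ exists by the compactness argument in Step 1 of Appendix B. Raising $P_0$ strictly increases both savings of any feasible schedule. This proves both assertions.

2) Take any feasible point. Since $\ell_1,\ell_2>0$, slots $1$ and $22$ carry positive energy. Double $P_0$ and halve $t_0$, which leaves the savings and $P_0t_0$ unchanged.

Share the freed time between slots $1$ and $22$, keeping their energies $t_ks_k$ fixed. For $u>0$, the function $t\ln(1+u/t)$ increases strictly in $t$, so both $\ell_i$ increase. Lower $s_1$ and $s_{22}$ until the original sizes are restored. Both savings are now positive. Hence $t_0$ can be shortened further, which strictly reduces $P_0t_0$. ∎

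## IV. NUMERICAL EXAMPLES

Take $h_2=h_{12}=2h_1$, $g_i=h_i$ and $\nu_1=\nu_2$, and choose $P_0$ so that $a=1$. Then

$$
\theta_0=\gamma=2,\qquad a_1=\tfrac15,\qquad a_2=\tfrac45,\qquad x=e .
$$

Choose the CPU frequencies so that $m_1=m_2=0$. The chip constants in $Q_i$ allow any positive $\mu_i$.

### A. Failure of the Printed Theorem

Let $(J_1,\mu_1)=(2,\tfrac12)$ and $(J_2,\mu_2)=(1,\tfrac{11}4)$. Since $\mu_1<e<\mu_2$, rules (R1) and (R2) force $\ell_1=0$, $\ell_2=1$, $s_{22}=e-1$ and $t_{22}=1$. Thus $t_0\le T-1$, and

$$
S_1\le\tfrac15(T-1)-1,\qquad S_2\le\tfrac45(T-1)-(e-1).
$$

Computing everything locally gives $(S_1,S_2)=(\tfrac15T-1,\ \tfrac45T-\tfrac{11}4)$.

For $T=10$, the rules give $2S_1+S_2\le\frac{49}{5}-e<7.09$. Local computing is feasible and gives $7.25$. The prescribed offloading decision is therefore suboptimal.

For $T=5$, the rules give $S_1<0$, so they cannot be implemented at all. Local computing is still feasible, with savings $(0,\frac54)$.

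Moreover, (1) gives $t_1s_1\ge\ell_1/\gamma=\mu_1\ell_1$, so every schedule has $S_1\le a_1T-1$. For $T=5$, no smaller power is feasible. The printed theorem thus fails even at $P_0=P^\star$, the power that the algorithm of [1] seeks.

### B. Both Users Offloading

Let $(J_1,J_2)=(1,3)$ and $\mu_1=\mu_2=3$. Rule (R1) prescribes full offloading, and

$$
V=T-4e,\qquad U=\tfrac45(T-4)-3(e-1),\qquad \bar t_{21}=1-\frac1{\ln(2e-1)}\approx0.329 .
$$

For $T=11$, we have $V\approx0.127$ and $U/(e-1)\approx0.259$, so (4) holds strictly. The sizes and powers of [1] are optimal, with $t_{21}\approx0.259$. The relay time $\bar t_{21}$ proposed in [1] would make $S_2$ negative.

For $T\ge12$, the problem remains feasible, but $U/(e-1)>0.72$ and (4) fails. By part 3 of Theorem 1, no solution obeys both (R1) and (R2).

## V. EXTENSIONS

- **Peak power.** Add a constraint $P_0\le P_{\max}$ to (P1), where $P_{\max}\ge P^\star$. A minimizer then exists by compactness. Replacing $(P_0,t_0)$ with $(P_{\max},P_0t_0/P_{\max})$ preserves feasibility and the radiated energy. So (P1) has a solution at the largest allowed power.
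- **More devices.** Chain (3) holds for any number of users with direct links, with $a=\sum_i a_i$. The common-SNR rule therefore maximizes $\sum_ih_iE_{s,i}$ in that setting too, whenever it is feasible.

## VI. CONCLUSION

The common-SNR threshold rule of [1] follows from one tangent-line inequality, but it optimizes a channel-weighted objective. We determined when a solution of the unweighted problem that offloads data can have this form. We also gave a threshold rule valid for every feasible instance. When both users must offload, minimizing the AP's power does not minimize its energy.

## APPENDIX A
## PROOF OF LEMMA 2

The case $\theta=1$ is part 1 of Theorem 1. For general $\theta$, put

$$
K_1=t_1(\theta s_1+\eta)+t_{21}(s_{21}+\eta),\qquad K_2=t_{22}(s_{22}+\eta).
$$

The time budget gives

$$
\theta S_1+S_2\le\eta T-K_1-K_2-\theta\mu_1(J_1-\ell_1)-\mu_2(J_2-\ell_2), \tag{6}
$$

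with equality exactly when no time is idle. Lemma 1 gives $K_2\ge x_2\ell_2$, with equality exactly when slot $22$ is unused or $s_{22}=x_2-1$. We claim that $K_1\ge\theta x_1\ell_1$, with equality exactly for the stated durations and SNRs.

*Case $\theta<1$.* By Lemma 1, $\theta s+\eta\ge\theta x_1\ln(1+s)$, with equality only at $s=x_1-1>0$. Consequently $s+\eta>\theta x_1\ln(1+s)$ for every $s\ge0$. Applying these bounds to slots $1$ and $21$ gives $K_1\ge\theta x_1\ell_1$. Equality holds exactly when $t_{21}=0$ and slot $1$, if used, has $s_1=x_1-1$.

*Case $\theta>1$.* By Lemma 1, the numerator of $\varphi$ is at least $(\theta-1)s$, and it tends to $\eta>0$ as $s\to0$. So $\varphi$ is positive and tends to infinity at both ends of $(0,\infty)$. It therefore has a minimum $c>0$, and

$$
\theta s+\eta\ge x_2\ln(1+s)+c\ln(1+\gamma s)\qquad(s\ge0).
$$

The difference of the two sides is strictly convex, so equality holds at a single point $\sigma$. Applying this bound to slot $1$ and Lemma 1 to slot $21$ gives

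$$
K_1\ge x_2\big[t_1\ln(1+s_1)+t_{21}\ln(1+s_{21})\big]+c\,t_1\ln(1+\gamma s_1)\ge(x_2+c)\ell_1 .
$$

Equality holds exactly when the used slots have the stated SNRs and both entries of the minimum in (1) equal $\ell_1$. These conditions give the stated $t_1$ and $t_{21}$. Since $\gamma>1$, we have $t_{21}\ge0$, with strict inequality if $\ell_1>0$.

Substitution in (6) now bounds $\theta S_1+S_2$ by

$$
\eta T-\theta\mu_1J_1-\mu_2J_2+\theta(\mu_1-x_1)\ell_1+(\mu_2-x_2)\ell_2 .
$$

The stated allocations attain this bound for every admissible pair of sizes. The bound is largest exactly under the threshold rule. ∎

## APPENDIX B
## PROOF OF THEOREM 2

We use two standard facts [8, Secs. 3.2.6 and 2.5.1]. The perspective of a concave function is concave, and two disjoint nonempty convex sets in the plane can be separated by a line.

*Step 1: Existence.* Use $t_k$ and $u_k=t_ks_k$ as variables. The function $t\ln(1+u/t)$, set to zero at $t=0$, is continuous and concave for $t,u\ge0$. Feasibility bounds all variables, so the constraints define a compact set. This remains true if $P_0$ varies in a compact interval. A point with $t_k=0<u_k$ becomes a schedule on setting $u_k=0$, and no saving decreases. Hence (P3) has a solution.

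*Step 2: The weight.* Let $\mathcal R$ be the set of $r\in\mathbb R^2$ with $r\le(S_1,S_2)$ for some schedule. This set is convex. Indeed, take a weighted average of two schedules in the variables $(t,u)$. By concavity, the resulting sizes are at least the averaged sizes. Lower $s_1$ and $s_{22}$ until they equal those averages. By (2), the savings are then at least the averaged savings.

Let $S^*$ be the savings of a solution, and put

$$
\mathcal C=\{r\ge0:\ \theta_0r_1+r_2\ge\theta_0S_1^*+S_2^*\}.
$$

By optimality, $\mathcal R$ misses the interior of $\mathcal C$, while $S^*$ belongs to both sets. Separation gives $w\ne0$ such that $S^*$ maximizes $w\cdot r$ on $\mathcal R$ and minimizes it on $\mathcal C$. As $\mathcal R$ is closed under decreasing coordinates, $w\ge0$. Put $\theta=w_1/w_2\in[0,\infty]$.

If $S_1^*>0$, a small move in direction $(-1,\theta_0)$ stays in $\mathcal C$, so $\theta\le\theta_0$. If $S_2^*>0$, the opposite move gives $\theta\ge\theta_0$. This proves (5). For $0<\theta<\infty$, Lemma 2 shows that the solution is a $\theta$-policy.

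*Step 3: Extreme weights.* If $\theta=0$, the solution maximizes $S_2$ over all schedules. Were slot $1$ used, we could halve it, adjust $s_1$ to preserve $\ell_1$, and add the freed time to $t_0$. This would increase $S_2$, so $t_1=0$ and $\ell_1=0$. Relaying is then useless, so $t_{21}=0$. The argument for $D_2$ in Appendix A, with $\eta=a_2$, shows that the solution is a $0$-policy.

If $\theta=\infty$, the solution maximizes $S_1$. Any used slot of $D_2$ could be halved at unchanged throughput to lengthen $t_0$, so $t_{21}=t_{22}=0$.

If $\ell_1>0$, shorten $t_1$ to $\ell_1/\ln(1+\gamma s_1)$ at the same SNR. Give half of the freed time to $t_0$. Give the other half to the relay, at an SNR that restores $\ell_1$. This would increase $S_1$. Hence $\ell_1=0$, and maximality gives $t_0=T$. The solution is the $\infty$-policy.

In both cases, (5) says that the maximized saving is zero. A schedule feasible at a smaller power has $t_0>0$, so it would make that saving positive at $P_0$. Thus $P_0$ is the least feasible power.

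*Step 4: Sufficiency.* Let $S^*$ now be the savings of a feasible $\theta$-policy satisfying (5), with $0<\theta<\infty$. Let $S$ be the savings of any feasible schedule, and put $\alpha=\max\{1,\theta_0/\theta\}$. Then

$$
\theta_0S_1+S_2\le\alpha(\theta S_1+S_2)\le\alpha(\theta S_1^*+S_2^*)=\theta_0S_1^*+S_2^*,
$$

by $S\ge0$, Lemma 2 and (5), respectively. ∎

## APPENDIX C
## PROOF OF PART 3 OF THEOREM 1

By Theorem 2, whose proof does not use this part, the solution is a $\theta$-policy satisfying (5). It offloads data, so $\theta<\infty$.

If slot $21$ or $22$ is used, (R2) gives $X(\theta a_1+a_2)=X(a_1+a_2)$, so $\theta=1$.

Otherwise $\ell_1>0$ and $t_{21}=0$, which excludes $\theta=0$ and $\theta>1$. Then (R2) gives $X(a_1+a_2/\theta)=X(a_1+a_2)$, so again $\theta=1$.

The solution is therefore balanced, and (5) at $\theta=1$ is exactly (Z). ∎
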